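# Learning Non-Degenerate Deconvolutional Generative Models at Any Noise Level through the Equations of Max-Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deconvolutional Generative Model (DGM) of Nguyen et al. is a Gaussian mixture with exponentially many components, whose layers invert the convolutions, ReLUs and max-pooling of a convolutional neural network (CNN). Its authors asked for efficient estimation away from the zero-noise limit and for a way around bad local minima. We give a method of moments that recovers every layer from unlabeled images, at any known noise level $\sigma$ and without initialization. We assume that the translated templates of each layer are linearly independent and well conditioned, and that the activations and class templates are non-degenerate. The weights need not be random, sparse or incoherent.

With zero biases, four moments suffice and the running time is polynomial at every fixed depth. If the weights are also quantized and the singular values of the layers are bounded above and below by constants, the time is polynomial at all depths and the templates are recovered exactly. The sample size grows as $\sigma^8$, and this exponent is optimal. Unknown biases make the latent variables of all layers dependent. In that case we recover all parameters in quasi-polynomial time at every fixed depth, provided that the activations are non-negative, the activations and prior fields are bounded, and zero activations are detectable.

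***Keywords:*** generative models, max-pooling, method of moments, semi-supervised learning

## 1 Introduction

A generative model can help a classifier only if it can be fitted. Nguyen, Ho, Patel, Anandkumar, Jordan and Baraniuk [1] designed the DGM so that its parameters are the filters and biases of a CNN. The hope is that unlabeled images determine these parameters, leaving labels only to name the classes.

The guarantees in [1] stop short of this. They concern global minimizers of a non-convex objective derived in the limit $\sigma\to0$. They show convergence to the population minimizers of that objective, which need not be the parameters that generated the data. Efficient estimation at positive noise and the avoidance of bad local minima are listed there as open problems.

We ask whether the CNN inside a DGM can be computed efficiently from noisy unlabeled images. Our answer starts from a property of max-pooling. A pixel renders its template in at most one of the four positions of its pooling window. Hence the product of any two of the four corresponding coefficients is zero in every image. These quadratic equations hold whatever the upper layers do, and they can be read from the fourth moments of the data.

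**Contribution 1 – One layer from four moments:** Suppose that the templates have full column rank, the activations are non-degenerate, and no latent variable is nearly determined by the others. We show that the pooling equations span all quadratic forms that vanish on the coefficients, and that their infinitesimal symmetries stably reveal the templates (Theorem 3.3). No independence is required.

**Contribution 2 – Polynomial-time learning with zero biases:** We learn every non-degenerate DGM with zero biases in polynomial time at each fixed depth (Theorem 3.4). For quantized weights whose singular values are bounded above and below by constants, the time is polynomial at all depths. The same holds when the translations have an unknown dependent prior, as long as it is spread out and the ReLU switches are fair coins. The factor $\sigma^8$ in the sample size is necessary (Theorem 4.1).

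**Contribution 3 – Learning under the conjugate prior:** Biases couple all layers, and they make the probability that a ReLU erases a pixel depend on the erased value. We derive an exact identity that undoes these erasures without a partition function (Lemma 3.5). For non-degenerate, non-negative and bounded models with detectable zeros, it gives a quasi-polynomial algorithm at each fixed depth (Theorem 3.6). If the class distributions are separated in total variation, logarithmically many labels per class then suffice to approach the Bayes error (Corollary 4.2).

**Notation:** The letter $C$ denotes a sufficiently large absolute constant that may change between statements. We write $\Gamma^+$ for the pseudoinverse. A moment is the expectation of a monomial. Estimation errors are entrywise unless stated otherwise. Running time counts arithmetic operations on real numbers.

## 2 Related Work

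**Rendering Models:** The Deep Rendering Model [2] has independent latent variables, and the DGM [1] adds the conjugate prior. Both are trained there by variants of EM. We know of no earlier algorithm that provably and efficiently recovers all layers of either model.

**Provable Learning of Deep Generative Models:** Arora et al. [3] learn sparse networks with random weights. Anandkumar et al. [4] peel the layers of linear hierarchical models from moments under a graph expansion condition. Their scheme is the closest to ours in outline. Mossel [5] and Ren et al. [6] treat tree-structured models, and Allen-Zhu and Li [7] use sparse codes together with images at every resolution. Gu and Dunson [8] and Lee and Gu [9] prove identifiability of deep discrete models under structural conditions on the graph. Here the templates may overlap and be dense, and only the noisy bottom layer is observed. Some structure is needed, since general shallow ReLU generators are hard for statistical query algorithms [10].

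**Dictionary Learning and Algebraic Methods:** A single layer is a dictionary learning problem. Barak et al. [11] allow dependent coefficients under sparsity and moment conditions, and Subakan et al. [12] treat one-hot groups under incoherence. Fitting vanishing polynomials to a union of subspaces goes back to generalized PCA [13]. Finding a hidden basis from a Lie algebra of symmetries is an idea of Kayal [14], and related noise-robust decompositions appear in [15]. We recover the class templates by the standard diagonalization method [16].

**Missing Data and High Noise:** Our correction for erasures is a form of inverse probability weighting [17], and its exponential weights resemble interaction screening [18]. We remove Gaussian noise with Hermite polynomials, as in [19]. Our lower bound uses the moment-matching method from multi-reference alignment [20].

## 3 Learning the Deconvolutional Generative Model

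We first state the model and our assumptions. We then treat one layer and pass to the whole network. Proofs are deferred to Appendices A and B.

### 3.1 Generative Model

**Definition 3.1 (DGM [1]).** Layer $\ell\in\{0,\dots,L\}$ has $D(\ell)$ pixels, counted over all channels, and $D=D(0)$. The class $y\in\{1,\dots,K\}$ has probability $\pi_y$. Each pixel $p$ of a layer $\ell\ge1$ carries a switch $s(\ell,p)\in\{0,1\}$ and a translation $t(\ell,p)\in\{1,2,3,4\}$. We write $z$ for the collection of these pairs. Starting from $h(L)=\mu(y)$, the model renders

$$v(\ell)_{p,t}=s(\ell,p)\,\mathbf 1\{t(\ell,p)=t\}\,h(\ell,p),\qquad h(\ell-1)=\Gamma(\ell)v(\ell),$$

and outputs $x=h(0)+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. The *conjugate prior* with biases $b(\ell)=\sigma^2\beta(\ell)$ is

$$P(z\mid y)\ \propto\ \exp\Big(\sum_{\ell=1}^L\langle\beta(\ell),v(\ell)\rangle\Big).\tag{1}$$

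Column $(p,t)$ of $\Gamma(\ell)\in\mathbb R^{D(\ell-1)\times4D(\ell)}$ is the template of pixel $p$, padded and translated by $t$. Weight sharing is allowed but is not used.

The scale of a template can be traded against the scale of its pixel. We remove this freedom by requiring all columns of $\Gamma(\ell)$ to have the same sup norm $g_\ell$. Parameters are estimated *up to relabeling* of the hidden pixels, the four translations of each pixel, and the classes. Apart from the class names, relabeling changes neither the image distribution nor the CNN. The learner knows the layer sizes, $K$, $\sigma$, the $g_\ell$, and the constants in the assumptions.

**Definition 3.2 (Non-degeneracy).** A DGM is *non-degenerate* with constants $\kappa,M\ge1$ if the following hold for $1\le\ell\le L$.

- **(A1)** $\Gamma(\ell)$ has full column rank, with singular values in $[1/\kappa,\kappa]$.
- **(A2)** Always $|h(\ell,p)|\le M$. For all $p,q,t$, including $p=q$, we have $\mathbb E[h(\ell,p)^2h(\ell,q)^2]\ge1/M$ and $\mathbb E\,v(\ell)_{p,t}\ge1/M$.
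- **(A3)** Every $\pi_y\ge1/M$, and the matrix with columns $\mu(y)$ has $K$-th singular value at least $1/M$.

Throughout, $N$ is any number with $N\ge\max(D,\kappa,M)$.

Condition (A1) is the main restriction. It forces $4D(\ell)\le D(\ell-1)$, so $4^L\le D$. For stride-one convolutions, the number of channels therefore cannot grow towards the top. Condition (A2) says that any two pixels can be active together. Its last part fixes the signs of the templates. The activations themselves may have either sign.

### 3.2 Identifying One Layer

Call a prior *$\alpha$-spread* if, given $y$ and all other pairs, each pair $(s(\ell,p),t(\ell,p))$ takes each of its eight values with probability at least $\alpha$.

**Theorem 3.3.** *Consider a non-degenerate DGM with any $1/N$-spread prior, and let $\delta\le N^{-C}$. Each task below can be done up to relabeling, with probability at least $1-1/N$, in time polynomial in $N$ and $\log(1/\delta)$.*

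*(a) Given the moments of $h(\ell-1)$ of degree at most four within $\delta$, compute $\Gamma(\ell)$ within $N^C\delta$.*

*(b) Given the moments of $h(L)$ of degree at most three within $\delta$, compute all $\mu(y)$ and $\pi_y$ within $N^C\delta$.*

### 3.3 Learning

Knowing $\Gamma(\ell)$ gives the moments of $v(\ell)$. To continue we need those of $h(\ell)$, part of which the switches have erased. We recover these moments without inferring the latent variables of any image.

> **Algorithm 1: Layerwise recovery**
>
> 1. Estimate the moments of $h(0)$ from the images.
> 2. For $\ell=1,\dots,L$:
>    - Find the quadratic forms that vanish on $h(\ell-1)$, within its linear span.
>    - Diagonalize a random infinitesimal symmetry of this space to obtain $\Gamma(\ell)$.
>    - If the biases are unknown, solve a monotone scalar equation for each entry of $\beta(\ell)$.
>    - Undo the erasures to obtain the moments of $h(\ell)$.
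> 3. Recover $\mu$ and $\pi$ from the moments of $h(L)$.

**Zero Biases:** Call a prior *fair* if it is $1/M$-spread and its switches are independent fair coins, independent of the class and the translations. The prior (1) with $\beta=0$ is fair when $M\ge8$. In a general fair prior, the translations may depend on each other and on the class in an unknown way.

**Theorem 3.4.** *Consider a non-degenerate DGM with a fair prior, and let $0<\varepsilon<1$. With probability at least $0.9$, Algorithm 1 recovers all $\Gamma(\ell)$, $\mu(y)$ and $\pi_y$ within $\varepsilon$, up to relabeling. It uses $n$ unlabeled images and time $nN^C$, where $n$ can be chosen as follows.*

*(a) For arbitrary real weights,*

$$n=N^{CL}(1+\sigma)^8/\varepsilon^2.$$

*(b) If the entries of each $\Gamma(\ell)/g_\ell$ are multiples of $1/Q$ for a known positive integer $Q$, then*

$$n=(NQ)^C\kappa^{8L}(1+\sigma)^8/\varepsilon^2,$$

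*and the matrices $\Gamma(\ell)$ are recovered exactly.*

Since $\kappa^{8L}\le D^{4\log_2\kappa}$, the bound in (b) is polynomial at all depths when $\kappa$ is constant.

**The Conjugate Prior:** Define *prior fields* $a(\ell)$ and their selected values $c(\ell)$ from the bottom up:

$$c(0)=0,\qquad a(\ell)=\beta(\ell)+\Gamma(\ell)^\top c(\ell-1),\qquad c(\ell,p)=s(\ell,p)\,a(\ell)_{p,t(\ell,p)}.$$

This is the CNN with biases $\beta$, run on the zero image with its gates set by $z$. For a pixel $p$ of layer $\ell$, abbreviate $v_t=v(\ell)_{p,t}$, $a_t=a(\ell)_{p,t}$ and $\rho_t=e^{-a_tv_t}$. For $i,j\ge1$, put

$$\phi^p_{ij}=\sum_tv_t^ia_t^j,\qquad \phi^p_{i0}=\sum_tv_t^i(1+\rho_t),\qquad \phi^p_{0j}=\sum_ta_t^j\Big(1-\rho_t+\frac{\sum_{t'}\rho_{t'}-3}{8}\Big).$$

**Lemma 3.5 (Undoing the erasures).** *Assume the prior (1).*

*(a) Given $y$ and the latent variables of all other layers, the pairs of layer $\ell$ are independent. Pixel $p$ takes the value $(1,t)$ with probability $e^{a_th(\ell,p)}/Z_p$ and $(0,t)$ with probability $1/Z_p$, where $Z_p=4+\sum_te^{a_th(\ell,p)}$.*

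*(b) For every set $S$ of pixels and all non-negative integer exponents $(i_p,j_p)\ne(0,0)$,*

$$\mathbb E\prod_{p\in S}h(\ell,p)^{i_p}c(\ell,p)^{j_p}=\mathbb E\prod_{p\in S}\phi^p_{i_pj_p}.\tag{2}$$

The integrand on the right is a function of $(v(\ell),a(\ell))$, which is an affine image of $(h(\ell-1),c(\ell-1))$. The recursion therefore closes if we carry $c(\ell)$ along with $h(\ell)$.

To estimate a bias, we must tell a switched-off pixel from a pixel whose value is zero. We use two further conditions, with constants $B\ge1$ and $\tau\ge0$, for all $\ell\ge1$.

- **(B1) Non-negativity and boundedness.** For all $y,z,p,t$, we have $0\le h(\ell,p)\le B$ and $|a(\ell)_{p,t}|\le B$.
- **(B2) Detectable zeros.** Every pixel $p$ satisfies $P(0<h(\ell,p)<1/B)\le\tau$. It also has a *witness* $q\ne p$ with $P(h(\ell,p)=0,\ h(\ell,q)\ne0)\le\tau$.

Non-negativity is the assumption that [1] uses to identify inference with the CNN. The learner is not told the witnesses.

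**Theorem 3.6.** *Consider a non-degenerate DGM with the conjugate prior (1), satisfying (B1) and (B2). Let $0<\varepsilon<1$ and*

$$n=\exp\Big(\big[B\log\big(4N(1+\sigma)/\varepsilon\big)\big]^{CL}\Big).$$

*If $\tau\le1/n$, then with probability at least $0.9$ Algorithm 1 recovers all $\Gamma(\ell)$, $\beta(\ell)$, $\mu(y)$ and $\pi_y$ within $\varepsilon$, up to relabeling. It uses at most $n$ unlabeled images and time at most $n$.*

The biases need not be small, and we assume no mixing property of the prior.

**Example.** Take $d\ge2$ channels on periodic grids, and class templates with entries in $[1,2]$ that satisfy (A3). Let $\Gamma(\ell)=I+E(\ell)$ be a $3\times3$ convolution on the unpooled grid. Suppose that $E(\ell)$ is non-negative, with zero diagonal and with row and column sums at most $1/2$. Then (A1) holds with $\kappa=2$, and $h(\ell,p)\le2(3/2)^L$.

Suppose also that the within-channel weights are at least $1/32$. Each translate of a template covers its whole pooling window, so a pixel is at least $32^{-L}$ whenever its ancestors in the same channel are on. With zero biases, (A2) therefore holds with $M=2^{O(L)}=D^{O(1)}$. Theorem 3.4(b) thus learns quantized networks of this kind in polynomial time even at logarithmic depth.

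If all filter weights are at least some $\gamma>0$, then the channels at one site vanish together and every nonzero pixel is at least $\gamma^L$. Conditions (B1) and (B2) then hold with $\tau=0$, and $B$ depends only on $L$, $\gamma$ and $\max|\beta|$.

## 4 Statistical Guarantees

We first show that the dependence on the noise in Theorem 3.4 is optimal. The proofs for this section are in Appendix C.

**Theorem 4.1.** *There are two fixed non-degenerate DGMs, with $L=1$, $K=2$, $Q=1$ and zero biases, with the following property. For all sufficiently large $\sigma$, any estimator that recovers $\Gamma(1)$ within $1/3$ up to relabeling, with probability $0.9$ under both models, needs at least $\sigma^8/C$ unlabeled images.*

Once the model is learned, the number of labels needed does not depend on the image size, the depth or the target error.

**Corollary 4.2.** *Assume the hypotheses of Theorem 3.6, or those of Theorem 3.4 with the zero-bias prior and $B:=1$. Suppose that the $K\ge2$ class-conditional image distributions are pairwise at total variation distance at least $\Delta$. Let $0<\zeta\le\Delta/8$ and take*

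$$\varepsilon=\frac{\zeta\min(\sigma,1)}{BN^C(2\kappa)^L}.$$

*Then the output of Algorithm 1 and $C\Delta^{-2}\log K$ labeled images per class give, with probability at least $0.85$, a classifier whose error exceeds the Bayes error by at most $4\zeta$.*

The corollary bounds only the number of labels. Its classifier evaluates likelihoods, and we do not claim that this is efficient.

## 5 Discussion

For non-degenerate DGMs, the exclusivity imposed by max-pooling identifies each layer regardless of the layers above it. Conjugacy then lets us pass through the ReLU switches exactly. The resulting estimator works at positive noise and involves no local search. Several questions remain.

- Condition (A1) excludes stride-one layers that increase the number of channels, and we require pooling in every layer. The architectures in the experiments of [1] are therefore not covered.
- We do not know whether polynomial time is possible with unknown biases, or with real weights at unbounded depth. In the latter case Theorem 3.4(a) has the factor $N^{O(\log D)}$.
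- We do not analyze EM or stochastic gradient descent. It would be useful to know whether they exploit the same equations.

# Supplementary Material

We write $X\lesssim Y$ for $X\le N^{O(1)}Y$, where the exponent is absolute.

## Appendix A

This appendix proves Theorem 3.3. We use two standard perturbation bounds [21]. Both apply once $\delta\le N^{-C}$, with $C$ large compared with the implicit exponents.

**(P1)** Suppose that $H$ has known rank, its nonzero singular values are $\gtrsim1$, and $\|\hat H-H\|\lesssim\delta$. Then the singular value decomposition of $\hat H$ gives the orthogonal projectors onto $\ker H$ and its complement with error $\lesssim\delta$. This is Wedin's theorem.

**(P2)** Suppose that $H=V\operatorname{diag}(\lambda)V^{-1}$ with $V,\lambda$ real, that $\|V\|,\|V^{-1}\|\lesssim1$, and that $|\lambda_i-\lambda_j|\gtrsim1$ for $i\ne j$. If $\hat H$ is real and $\|\hat H-H\|\lesssim\delta$, then $\hat H$ has simple real eigenvalues. Its unit eigenvectors equal the normalized columns of $V$, up to sign and order, with error $\lesssim\delta$. This follows from Gershgorin's theorem and the eigenvector equation for $V^{-1}\hat HV$.

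Fix $\ell$ and write $v=v(\ell)$, $h=h(\ell)$, $\Gamma=\Gamma(\ell)$ and $m=D(\ell)$. Two distinct indices $(p,t)$ and $(p,t')$ of the same window are called *rivals*. For rivals $i,j$ we always have $v_iv_j=0$. The next lemma excludes all other relations.

**Lemma A.1.** *Every linear form $f=\sum_if_iv_i$ satisfies $\mathbb Ef^2\gtrsim\max_if_i^2$. Every quadratic form $f=\sum_{i\le j}f_{ij}v_iv_j$ satisfies*

$$\mathbb Ef^2\gtrsim\max\{f_{ij}^2:\ i,j\text{ are not rivals}\}.$$

*Proof.* For any function $F(y,z)$, let $F^{p\to t}$ be its value when pixel $p$ of layer $\ell$ is set to $(1,t)$. Let $F^{p\to0}$ be its value when that pixel is set to $(0,1)$. The prior is $1/N$-spread, so each such substitution increases $\mathbb EF^2$ by a factor of at most $N$. The substitutions do not change $h$.

Let $i=(p,t)$. For linear $f$ we have $f^{p\to t}-f^{p\to0}=f_ih_p$. Since $\mathbb Eh_p^2\ge(\mathbb Ev_i)^2\ge M^{-2}$, the first claim follows.

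For quadratic $f$, put $f_{ji}=f_{ij}$. If $j=(q,t')$ with $q\ne p$, then

$$f^{p\to t,\,q\to t'}-f^{p\to t,\,q\to0}-f^{p\to0,\,q\to t'}+f^{p\to0,\,q\to0}=f_{ij}h_ph_q.$$

By (A2), $f_{ij}^2\lesssim\mathbb Ef^2$. Finally,

$$f^{p\to t}-f^{p\to0}=f_{ii}h_p^2+h_p\sum_{j\text{ outside window }p}f_{ij}v_j.$$

The left side and the last term both have second moment $\lesssim\mathbb Ef^2$. As $\mathbb Eh_p^4\ge1/M$, we obtain $f_{ii}^2\lesssim\mathbb Ef^2$. ∎

**PROOF OF THEOREM 3.3**

**(a)** *Step 1: reduction to a square matrix.* Put $X=h(\ell-1)=\Gamma v$. By Lemma A.1, $\mathbb EXX^\top$ has the same range as $\Gamma$, and its $4m$ nonzero eigenvalues are $\gtrsim1$. By (P1), we find a matrix $O$ with $4m$ orthonormal columns such that $\|OO^\top\Gamma-\Gamma\|\lesssim\delta$. The square matrix $G=O^\top\Gamma$ has singular values in $[1/(2\kappa),\kappa]$. We know the moments of $Gv=O^\top X$ of degree at most four with error $\lesssim\delta$.

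*Step 2: the vanishing forms.* Give the quadratic forms on $\mathbb R^{4m}$ the Euclidean norm of their coefficients. Let $\mathcal K_0$ be the span of the $6m$ products of rivals. The substitution $Tf=f\circ G$ and its inverse have norm $\lesssim1$. Put $\mathcal K=T^{-1}\mathcal K_0$.

The positive semidefinite form $f\mapsto\mathbb Ef(Gv)^2$ vanishes on $\mathcal K$. By Lemma A.1, it is $\gtrsim\operatorname{dist}(f,\mathcal K)^2$ everywhere. Its matrix consists of fourth moments. Hence (P1) gives the orthogonal projector $P$ onto $\mathcal K$ with error $\lesssim\delta$.

*Step 3: the symmetries.* For a $4m\times4m$ matrix $A$, define

$$(\partial_Af)(u)=\langle\nabla f(u),Au\rangle,\qquad\Phi(A)=(I-P)\,\partial_A\,P.$$

We know the linear map $\Phi$ with error $\lesssim\delta$. With $A_0=G^{-1}AG$, the chain rule gives $T\partial_A=\partial_{A_0}T$. For rivals $i,j$,

$$\partial_{A_0}(u_iu_j)=(A_0u)_i\,u_j+u_i\,(A_0u)_j.\tag{3}$$

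If $A_0$ is diagonal, this form lies in $\mathcal K_0$, so $\Phi(A)=0$.

Conversely, let $k\ne i$. If $k$ is outside the window of $i$, take any rival $j$ of $i$. Then $(A_0)_{ik}$ is the coefficient of $u_ku_j$ in (3). If $k$ is a rival of $i$, take $j=k$. Then $(A_0)_{ik}$ is the coefficient of $u_k^2$. Both monomials are orthogonal to $\mathcal K_0$. Applying $\Phi(A)$ to $T^{-1}(u_iu_j)$ therefore gives

$$\|\Phi(A)\|\gtrsim\max_{k\ne i}|(A_0)_{ik}|.$$

Thus $\ker\Phi$ is the $4m$-dimensional space $\mathcal A=\{G\operatorname{diag}(\lambda)G^{-1}:\lambda\in\mathbb R^{4m}\}$, and the nonzero singular values of $\Phi$ are $\gtrsim1$. By (P1), we obtain the projector $\Pi$ onto $\mathcal A$, for the Frobenius inner product, with error $\lesssim\delta$.

*Step 4: the columns.* Draw a standard Gaussian matrix $\Omega$. Then $\Pi\Omega=G\operatorname{diag}(\lambda)G^{-1}$ is a standard Gaussian element of $\mathcal A$. The functional $\lambda_i-\lambda_j$ equals one at $Ge_ie_i^\top G^{-1}$, whose Frobenius norm is at most $2\kappa^2$. So $\lambda_i-\lambda_j$ is Gaussian with standard deviation at least $1/(2\kappa^2)$.

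By a union bound, with probability at least $1-1/N$ all gaps are $\gtrsim1$ and $\|\Omega\|\lesssim1$. Now (P2) gives the directions of the columns of $G$. Multiplying by $O$ and rescaling to sup norm $g_\ell$ gives the columns of $\Gamma$, up to sign and order, with error $\lesssim\delta$.

*Step 5: signs and windows.* We now know the moments of $v=\Gamma^+X$ with error $\lesssim\delta$, up to the same signs and order. The inequality $\mathbb Ev_i\ge1/M$ determines each sign. For $i\ne j$, the moment $\mathbb Ev_i^2v_j^2$ is zero for rivals and at least $1/(N^2M)$ otherwise. This determines the windows.

**(b)** Write $h(L)=Uw$, where $U$ has columns $\mu(y)$ and $w$ is the indicator vector of the class. Since $\mathbb Eww^\top=\operatorname{diag}(\pi)$, condition (A3) allows the reduction of Step 1. We obtain $X=Gw$ with $G=O^\top U$ square and $\|G\|,\|G^{-1}\|\lesssim1$. Let $G_y$ be the columns of $G$. For a standard Gaussian vector $\omega$,

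$$\mathbb E\big[\langle\omega,X\rangle XX^\top\mid\omega\big]\,\big(\mathbb EXX^\top\big)^{-1}=G\operatorname{diag}\big(\langle\omega,G_y\rangle\big)G^{-1}.$$

We have $\|G_y-G_{y'}\|\gtrsim1$ for $y\ne y'$. With probability at least $1-1/N$, therefore, the eigenvalue gaps are $\gtrsim1$ and $\|\omega\|\lesssim1$. By (P2), we recover the vectors $G_y/r_y$, where $r_y=\pm\|G_y\|$.

In this basis, coordinate $y$ of $X$ has first moment $\pi_yr_y$ and second moment $\pi_yr_y^2$. Both are $\gtrsim1$ in absolute value. They determine $r_y$ and $\pi_y$ with error $\lesssim\delta$. Multiplying by $O$ gives $\mu(y)$. ∎

## Appendix B

This appendix proves Theorem 3.4, Lemma 3.5 and Theorem 3.6. We may enlarge $N$ beyond any absolute constant. Since $L\le\log_4N$, the $L+1$ uses of Theorem 3.3 then fail with total probability at most $0.05$.

**Lemma B.1.** *With probability at least $0.95$, all moments of $h(0)$ of degree at most $k$ can be estimated within $\delta$ from $n$ images, provided that*

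$$n\ge20\,(D+1)^k\big(N^3+\sigma\sqrt{2k}\big)^{2k}/\delta^2.$$

*Proof.* For a monomial $f$, put $\tilde f(x)=\mathbb E_{\xi'}f(x+\mathrm i\sigma\xi')$, where $\xi'$ is standard Gaussian. This is a product of rescaled Hermite polynomials. The coordinates of $\xi+\mathrm i\xi'$ are independent and rotation invariant in $\mathbb C$, so $\mathbb E\tilde f(x)=\mathbb Ef(h(0))$.

We have $\|h(0)\|_\infty\le\kappa M\sqrt D\le N^3$ and $\mathbb E|\xi_1+\mathrm i\xi_1'|^{2k}\le(2k)^k$. The inequalities of Jensen, Hölder and Minkowski give $\mathbb E\tilde f(x)^2\le(N^3+\sigma\sqrt{2k})^{2k}$. Apply Chebyshev's inequality to the sample mean of $\tilde f$, and take a union bound over at most $(D+1)^k$ monomials. ∎

**PROOF OF THEOREM 3.4**

Let $R$ sum the four coordinates of each window, so that $\|R\|=2$. The vector $u=R\,\Gamma(\ell)^+h(\ell-1)$ has coordinates $u_p=s(\ell,p)h(\ell,p)$. The switches of layer $\ell$ are fair coins independent of $h(\ell)$. For positive exponents $k_p$, this gives

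$$\mathbb E\prod_{p\in S}h(\ell,p)^{k_p}=2^{|S|}\,\mathbb E\prod_{p\in S}u_p^{k_p}.\tag{4}$$

**(a)** Suppose that the first four moments of $h(\ell-1)$ are known within $\delta\le N^{-C}$. Theorem 3.3(a) gives $\Gamma(\ell)$, and hence $\Gamma(\ell)^+$, with error $\lesssim\delta$. Equation (4) then gives the first four moments of $h(\ell)$ with error $\lesssim\delta$. Each layer thus multiplies the error by $N^{O(1)}$, as does the final use of Theorem 3.3(b). An initial accuracy $\varepsilon N^{-O(L)}$ suffices. Lemma B.1 with $k=4$ supplies it.

**(b)** Round each estimate of $\Gamma(\ell)$ to multiples of $g_\ell/Q$. Since $g_\ell\ge1/(\kappa\sqrt D)$, the result is exact whenever the incoming moment error is at most $N^{-C}/Q$.

Measure the error of each moment tensor in Frobenius norm. An initial entrywise error $\delta$ gives an error of at most $D^2\delta$. When $\Gamma(\ell)$ is exact, passing to $u$ multiplies the error by at most $(2\kappa)^4$, and (4) multiplies it by at most $2^4$. As long as the roundings are exact, all errors are therefore at most

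$$D^2(4\kappa)^{4L}\delta\le D^6\kappa^{4L}\delta.$$

Take $\delta=\varepsilon(NQ)^{-C}\kappa^{-4L}$. By induction every rounding is exact, and Theorem 3.3(b) has error at most $\varepsilon$. Lemma B.1 gives the stated sample size.

In both parts, computing the empirical moments and carrying out the linear algebra takes time $nN^{O(1)}$. ∎

**PROOF OF LEMMA 3.5**

**(a)** We claim that

$$\sum_{k\le\ell}\langle\beta(k),v(k)\rangle=\langle a(\ell),v(\ell)\rangle=\langle c(\ell),h(\ell)\rangle.$$

The second equality follows from the definitions. The first follows by induction, because $\langle c(\ell-1),h(\ell-1)\rangle=\langle\Gamma(\ell)^\top c(\ell-1),v(\ell)\rangle$.

The terms of (1) with index above $\ell$ do not involve the pairs of layer $\ell$. Moreover, $a(\ell)$ depends only on the lower layers, and $h(\ell)$ only on $y$ and the upper layers. The conditional weight is thus $\prod_p\exp(\sum_ta(\ell)_{p,t}v(\ell)_{p,t})$, which proves (a).

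**(b)** Write $\mathbb E_\ell$ for the conditional expectation in (a). Fix a pixel and abbreviate $h=h(\ell,p)$, $c=c(\ell,p)$ and $Z=Z_p$. By conditional independence, it suffices to prove $\mathbb E_\ell\phi^p_{ij}=\mathbb E_\ell[h^ic^j]$.

For $i,j\ge1$, we have $\phi^p_{ij}=h^ic^j$ pointwise. For $j=0$,

$$\mathbb E_\ell\phi^p_{i0}=\sum_t\frac{e^{a_th}}Z\,h^i(1+e^{-a_th})=h^i.$$

For $i=0$, note that $\mathbb E_\ell[1-\rho_t]=(e^{a_th}-1)/Z$. Summing over $t$ gives $\mathbb E_\ell[\sum_t\rho_t-3]=8/Z$. The factor multiplying $a_t^j$ in $\phi^p_{0j}$ therefore has conditional mean $e^{a_th}/Z$. Hence $\mathbb E_\ell\phi^p_{0j}=\mathbb E_\ell c^j$. ∎

**PROOF OF THEOREM 3.6**

Replace $N$ by the maximum of $N$, $\sigma$, $1/\varepsilon$, $8e^{2B^2}$ and a large absolute constant. Put $\Lambda=\log N$, so that $B^2\le\Lambda$. By Lemma 3.5(a) and (B1), the prior is $1/N$-spread. In terms of the original parameters, $\Lambda\le[B\log(4N(1+\sigma)/\varepsilon)]^{O(1)}$. It therefore suffices to prove a bound $\exp(\Lambda^{O(L)})$.

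Say that a random vector is *known to order $\lambda$* if we have all its moments of degree at most $\lambda$ within $e^{-\lambda}$. We use three elementary rules, with $\lambda\ge\Lambda^2$.

**(R1)** Let $X$ be known to order $\lambda$. If a polynomial $f$ has degree at most $\lambda$ and absolute coefficient sum at most $e^{\lambda/2}$, then $\mathbb Ef(X)$ is known within $e^{-\lambda/2}$.

**(R2)** Let $X$ be known to order $\lambda$, and let the coefficients of an affine map $A$ be known within $e^{-\lambda}$. If the dimensions, the coordinates of $X$ and the coefficients are all $\lesssim1$ in size, then $AX$ is known to order $\lambda/\Lambda^2$.

To see (R2), let $\hat A$ be the estimate. A monomial of degree $k$ in $\hat AX$ is a polynomial in $X$ with coefficient sum $N^{O(k)}$. It differs pointwise from the same monomial in $AX$ by at most $N^{O(k)}e^{-\lambda}$. For $k\le\lambda/\Lambda^2$, the total error is at most $e^{-\lambda/2}$.

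**(R3)** If $|w|\le W$ and $r\ge e^2W$, the first $r$ terms of the series for $e^w$ have error at most $e^WW^r/r!\le e^{W-r}$.

**Claim.** *Let $\lambda\ge\Lambda^{12}$ and $\tau\le e^{-\lambda}$. Suppose that $(h(\ell-1),c(\ell-1))$ is known to order $\lambda$, and put $\lambda'=\lambda/\Lambda^{10}$. Then, with probability at least $1-1/N$ and in time $N^{O(\lambda)}$, we obtain $\Gamma(\ell)$ and $\beta(\ell)$ within $e^{-\lambda'}$, and $(h(\ell),c(\ell))$ to order $\lambda'$.*

We prove the claim in three steps, omitting the index $\ell$ where possible.

*Step 1: the templates.* Theorem 3.3(a) gives $\Gamma$ and $\Gamma^+$ within $N^{O(1)}e^{-\lambda}\le e^{-\lambda/\Lambda}$. Put $\tilde a=\Gamma^\top c(\ell-1)$, so that $a=\beta+\tilde a$. Since $v=\Gamma^+h(\ell-1)$, rule (R2) shows that $(v,\tilde a)$ is known to order $\lambda_1=\lambda/\Lambda^3$.

*Step 2: the biases.* We have $a=\beta$ when $\ell=1$ or when layer $\ell-1$ is entirely off. By (B1), the entries of $\beta$ are therefore at most $B$ in absolute value, and those of $\tilde a$ at most $2B$. Set

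$$\lambda_2=\lambda/\Lambda^5,\qquad\delta=e^{-\lambda_2},\qquad\chi(w)=1-(1-w/B)^{\lceil B^2\lambda_2\rceil}.$$

Then $\chi(0)=0$ and $w/B\le\chi(w)\le1$ on $[0,B]$. Also $\chi\ge1-\delta$ on $[1/B,B]$. Put $\chi_q=\sum_t\chi(v_{q,t})$. This variable lies in $[0,1]$ and vanishes when $h_q=0$.

Fix $i=(p,t)$. For $q\ne p$ and $|u|\le B$, define

$$F_q(u)=\mathbb E\Big[\chi_q\Big(4\chi(v_i)\,e^{-(u+\tilde a_i)v_i}+\chi_p-1\Big)\Big],\qquad F=\max_{q\ne p}F_q.$$

Lemma 3.5(a) gives

$$\mathbb E_\ell\big[4\chi(v_i)e^{-a_iv_i}\big]=\frac{4\chi(h_p)}{Z_p},\qquad\mathbb E_\ell\chi_p=\frac{(Z_p-4)\chi(h_p)}{Z_p}.$$

By the conditional independence of pixels $p$ and $q$,

$$F_q(\beta_i)=-\mathbb E\big[\chi_q(1-\chi(h_p))\big]\le0.$$

If $q$ is a witness for $p$, then (B2) shows that this value is at least $-2\tau-\delta$. Hence $|F(\beta_i)|\le3\delta$.

Next, $\chi_q\ge v_{q,1}^2/B^2$ and $\chi(v_i)v_i\ge v_i^2/B$. Differentiating gives

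$$4Be^{3B^2}\ \ge\ -F_q'(u)\ \ge\ e^{-3B^2}B^{-3}\,\mathbb E[v_{q,1}^2v_i^2]\ \gtrsim\ 1.$$

Every $F_q$, and hence $F$, thus decreases at a rate between $N^{-O(1)}$ and $N^{O(1)}$.

To evaluate $F_q(u)$, truncate the exponential after $O(B^2\lambda_2)$ terms. By (R3), this costs $O(\delta)$. The resulting polynomial in $(v,\tilde a)$ has degree $O(\Lambda\lambda_2)$ and coefficient sum $e^{O(\Lambda\lambda_2)}$. Since $\lambda_1=\Lambda^2\lambda_2$, rule (R1) gives $F(u)$ within $O(\delta)$.

Now minimize the estimate of $|F|$ over a grid of spacing $\delta$ in $[-B,B]$. By the bounds on the slope, the minimizer is within $N^{O(1)}\delta\le e^{-\lambda/\Lambda^6}$ of $\beta_i$. Do this for every $i$. By (R2), $(v,a)$ is then known to order $\lambda_3=\lambda/\Lambda^8$.

*Step 3: the next moments.* Consider a monomial in $(h,c)$ of degree at most $\lambda'$. Expand the product on the right of (2). It has at most $24^{\lambda'}$ terms, with coefficients at most one in absolute value. Each term is a monomial in $(v,a)$ of degree at most $\lambda'$, times $\exp(-\sum_{j\in J}a_jv_j)$ with $|J|\le\lambda'$.

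The monomial is bounded by $B^{\lambda'}$ and the exponent by $B^2\lambda'$. By (R3), truncation after $r=O(B^2\lambda')$ terms has total error

$$(24B)^{\lambda'}e^{B^2\lambda'-r}\le e^{-\lambda'}/2.$$

The resulting polynomial has degree $O(\Lambda\lambda')\le\lambda_3$ and coefficient sum at most $(24e)^{\lambda'}\le e^{\lambda_3/2}$. Rule (R1) gives its mean within $e^{-\lambda_3/2}\le e^{-\lambda'}/2$.

All three steps involve $N^{O(\lambda)}$ monomials and grid points. This proves the claim.

*Conclusion.* Put $\lambda_0=\Lambda^{10L+2}$. The hypothesis on $\tau$ gives $\tau\le e^{-\lambda_0}$. Since $c(0)=0$, Lemma B.1 makes $(h(0),c(0))$ known to order $\lambda_0$ from $(N\lambda_0)^{O(\lambda_0)}=\exp(\Lambda^{O(L)})$ images.

Apply the claim $L$ times. We obtain all templates and biases within $e^{-\Lambda^2}\le\varepsilon$, and $h(L)$ to order $\Lambda^2$. Theorem 3.3(b) gives $\mu$ and $\pi$ within $N^{C}e^{-\Lambda^2}\le1/N\le\varepsilon$. The total time is $\exp(\Lambda^{O(L)})$, and the total failure probability is at most $0.1$. ∎

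## Appendix C

This appendix proves the results of Section 4.

**PROOF OF THEOREM 4.1**

Take $D(1)=2$, $D=8$ and $\pi=(8/9,1/9)$. Let $w=1$ in the first class and $w=-2$ in the second, so that $\mathbb Ew=2/3$ and $\mathbb Ew^3=0$. Let $\mathbf 1\in\mathbb R^4$ be the all-ones vector. The two models are

$$\Gamma=I_8,\quad\mu=(2w,1)\qquad\text{and}\qquad\Gamma'=\operatorname{diag}(\mathbf 1\mathbf 1^\top-2I_4,\ I_4),\quad\mu'=(w,1).$$

In each model, the four columns of a window are the cyclic translates of one $2\times2$ template. Both models are non-degenerate with absolute constants, and $g_1=Q=1$. The matrix $\Gamma$ is non-negative, while $\Gamma'$ has an entry $-1$. An estimator as in the theorem therefore distinguishes them.

Put $d_t=e_t-\mathbf 1/4$. The first four coordinates of $h(0)$ are $sw(\mathbf 1/2+2d_t)$ in one model and $sw(\mathbf 1/2-2d_t)$ in the other. The last four coordinates are the same in both. Expand any moment of degree at most three in powers of $d_t$:

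- Terms with zero or two factors of $d_t$ agree.
- Terms with one factor vanish, because $d_t$ is centered and independent of the other variables.
- Terms with three factors vanish, because $\mathbb Ew^3=0$.

So the first three moments agree.

Let $U$ and $U'$ be the two noiseless images, centered at their common mean and divided by $\sigma$. Their norms are $O(1/\sigma)$, which is at most one for large $\sigma$. Let $f$, $f'$ and $\varphi$ be the densities of $U+\xi$, $U'+\xi$ and $\xi$. Jensen's inequality gives $f\ge e^{-1/2}\varphi$. Using $\int\varphi(x-u)\varphi(x-u')/\varphi(x)\,dx=e^{\langle u,u'\rangle}$, we obtain

$$\mathrm{KL}(f'\|f)\le\int\frac{(f-f')^2}{f}\le e^{1/2}\sum_{k\ge4}\frac{\|\mathbb EU^{\otimes k}-\mathbb EU'^{\otimes k}\|_F^2}{k!}=O(\sigma^{-8}).$$

Distinguishing the models with probability $0.9$ requires total variation distance at least $0.8$ between their $n$-sample laws. Pinsker's inequality gives $n\ge\sigma^8/C$. ∎

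**PROOF OF COROLLARY 4.2**

Condition on the success of Algorithm 1. The estimated matrices have operator norm at most $2\kappa$. Telescoping the rendering products shows that, uniformly in $(y,z)$, every $h(\ell)$ has Euclidean error $\lesssim(2\kappa)^L\varepsilon$. The exponent in (1) has error $\lesssim B(2\kappa)^L\varepsilon$.

A uniform error $u\le1$ in the exponent changes the prior by $O(u)$ in total variation. Moving the mean of a Gaussian component by a distance $u$ changes it by at most $u/\sigma$. By the choice of $\varepsilon$, each estimated class distribution $\hat P_j$ is within $\zeta$ of the corresponding true one. Under the correct matching, the joint laws of image and class are within $2\zeta$.

It remains to find the matching. Let $A_{jk}$ be the set on which $\hat P_j$ has larger density than $\hat P_k$. By Hoeffding's inequality, with probability at least $0.95$ the labeled images estimate the probability of every $A_{jk}$ under every class within $\Delta/8$.

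Assign each class to the $\hat P_j$ whose largest discrepancy from these estimates is smallest. The correct index $j$ has discrepancy at most $\Delta/4$. Any other index $k$ has discrepancy at least $(\Delta-2\zeta)-\Delta/4\ge\Delta/2$ on $A_{jk}$. The matching is therefore correct.

Finally, the error of any classifier differs by at most $2\zeta$ between the true and estimated joint laws. The Bayes classifier of the estimated law thus has excess error at most $4\zeta$. ∎
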